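# Gaussian Process Tree Search: Exact Regret Exponents and an Optimal Cooling Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

The GPTS algorithm of Dorard and Shawe-Taylor (2010) searches a tree with $N$ leaves by running GP-UCB on its paths. Its known regret bounds are $\tilde O(\sqrt{NT})$ after $T$ rounds, which is trivial in the regime $T\le N$ that the algorithm was designed for. We determine the exact regret exponent of GPTS for a class of kernels that contains the linear kernel and the Gaussian kernels of width $O(\sqrt{\log N})$. For the linear kernel and $T=N$, the regret is $N^{0.736\ldots+o(1)}$, and no non-decreasing exploration schedule can bring the exponent below $0.418\ldots$

We then show that the same algorithm, with a *decreasing* schedule, achieves the best exponent available to any policy, for every kernel in the class. For the linear kernel its regret is $\exp(\tilde O(\sqrt{\log N}))$ with high probability, simultaneously for all horizons.

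## 1 Introduction

We begin with what is known about Gaussian Process (GP) bandits on trees, and with the reason why it says little about large trees. We then turn to related search problems and present our results.

### 1.1 Context

**Tree search as one bandit problem.** Dorard and Shawe-Taylor (2010) treat each of the $N=B^D$ paths of a $B$-ary tree of depth $D$ as an arm. They place a GP prior on the rewards and apply the GP-UCB rule of Srinivas et al. (2010). For $T\le N$, their main bound on the cumulative regret is $O(\sqrt T\log T)$. Its constant is of order $\sqrt{NB/((B-1)(D+1))}$ for the linear kernel, and $\sqrt N/s$ for the Gaussian kernel of width $s$.

**Bounds based on the information gain.** That analysis goes through the maximum information gain $I^*(T)$. So do the later finite-domain bounds for Thompson sampling (Russo and Van Roy, 2014) and for randomised forms of GP-UCB (Takeno et al., 2023; Zheng, 2026), which scale as $\sqrt{TI^*(T)}$. Hong et al. (2022) exploit the tree structure and obtain $\tilde O(\sqrt{NT})$ for hierarchical Thompson sampling.

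A better estimate of $I^*(T)$ cannot help. For the kernels studied here, an unplayed arm has posterior variance $\Omega(1/D)$, so $I^*(T)=\Omega(\min(T,N)/D)$. Up to logarithms, all these bounds are therefore linear in $T$ when $T\le N$.

### 1.2 Beyond the information gain

**Localised analyses.** Scarlett (2018) and Iwazaki (2025) obtain $\tilde O(\sqrt T)$ regret for smooth priors, using the concentration of queries near the maximiser. Shekhar and Javidi (2018) and Grill et al. (2018) count near-optimal cells, for algorithms designed with this count in mind. These results concern a fixed domain and growing $T$. Wang and Zhang (2023) give lower bounds for GP-UCB in the frequentist setting.

**Searching branching random walks.** The prior of GPTS is a branching random walk, or a continuous random energy model (Bovier and Kurkova, 2004). The cost of finding a good leaf in such models was studied by Karp and Pearl (1983), Aldous (1992) and Pemantle (2009). Addario-Berry and Maillard (2020) identify the values that can be reached in polynomial time, and Legrand and Maillard (2024) analyse beam search. These papers show that purpose-built searches can be very efficient. They mainly assume exact access to internal nodes, and they consider neither cumulative regret nor GP-UCB.

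### 1.3 An exact analysis of GPTS

We study GPTS itself, with noisy observations at the leaves and the exact GP posterior. The only thing we vary is the exploration schedule $\beta_t$.

**Main results.** To each kernel we attach explicit exponents $\theta_*\le\theta(\lambda)$, defined in (2).

- With a cooling schedule, the regret is at most $N^{\theta_*}\exp(\tilde O(\sqrt{\log N}))$ for all $T$ at once. No policy has a smaller exponent (Theorem 1).
- With the standard schedule and $T=N^\tau$, the regret is $N^{\min\{\tau,\theta(\sqrt{1+2\tau})\}+o(1)}$ (Theorem 2).
- For the linear kernel, the infimum of the exponents of non-decreasing schedules is $\theta(1)$ (Theorem 3).

For the linear kernel at $T=N$, this gives:

| | Regret |
|---|---|
| Previous upper bounds | $\tilde O(N)$ |
| Standard schedule | $N^{0.736\ldots+o(1)}$ |
| Best non-decreasing schedule | $N^{0.418\ldots+o(1)}$ |
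| Cooling schedule | $\exp\big(O(\sqrt{\log N}\,(\log\log N)^{3/2})\big)$ |

### 1.4 Outline of this paper

Section 2 gives the model and the schedules. Section 3 proves four properties of the posterior, each valid for every policy. Section 4 derives the regret bounds, and Section 5 discusses their scope.

## 2 The algorithm

### 2.1 The model

**Prior.** We identify an arm $x$ with its leaf. We write $\emptyset$ for the root, $|v|$ for the depth of a node, and $u\preceq v$ when $u$ is on the path from the root to $v$, endpoints included. Two paths that differ on $d$ nodes have covariance $\chi_d$, where $1=\chi_0>\dots>\chi_D>0$.

Equivalently, the nodes carry independent increments $Z_v\sim\mathcal N(0,a_{|v|})$, with $a_0=\chi_D$ and $a_h=\chi_{D-h}-\chi_{D-h+1}$ for $h\ge1$. We set
$$S_v=\sum_{u\preceq v}Z_u,\qquad G_v=S_v-Z_\emptyset,\qquad f(x)=S_x .$$
Let $V_h=\sum_{j>h}a_j$ be the variance below depth $h$. Put $V=V_0$ and $A_h=1-V_h/V$.

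**Observations.** In round $t=0,1,\dots$, a policy chooses $x_{t+1}$ and observes $f(x_{t+1})$ plus independent $\mathcal N(0,\sigma_{\rm noise}^2)$ noise. The choice is measurable with respect to $\mathcal F_t$, which is generated by the first $t$ observations and an independent random seed.

The posterior mean and variance of $f(x)$ are $\mu_t(x)$ and $\sigma_t^2(x)$. Other posterior variances and covariances are written $\mathrm{Var}_t$ and $\mathrm{Cov}_t$. The best arm is $x^*$, its value is $f^*$, and $R_T=\sum_{t=1}^T(f^*-f(x_t))$. An *error* is a round in which $x^*$ is not played.

**Assumptions.** We fix $B\ge2$, $\sigma_{\rm noise}>0$ and $V_{\min}>0$, and take $D$ large. The kernel may depend on $D$, subject to
$$V\ge V_{\min},\qquad A_h\le h/D\quad(0\le h\le D).\tag{1}$$
In particular $a_D\ge V/D$. The linear kernel $\chi_d=1-d/(D+1)$ has $A_h=h/D$. The Gaussian kernel $\chi_d=e^{-d/s^2}$ has $A_h=(e^{h/s^2}-1)/(e^{D/s^2}-1)$, so it satisfies (1) whenever $s^2=O(D)$.

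**Exponents.** For $\lambda\ge1$ and $h\ge1$, let $\rho_h=(1-\lambda\sqrt{1-A_h})_+/A_h$. Define
$$\boxed{\ \theta_*=\max_{1\le h\le D}\Big(\frac hD-A_h\Big),\qquad \theta(\lambda)=\max_{1\le h\le D}\Big(\frac hD-\rho_h^2A_h\Big)\ }\tag{2}$$
We have $\rho_h\le1/(1+\sqrt{1-A_h})\le1$. It follows that $\theta(\lambda)\ge\theta_*$ and that $\theta$ is 2-Lipschitz in $\lambda$. Taking $h=\lfloor D/2\rfloor$ shows that $\theta(\lambda)>1/4$ for large $D$.

### 2.2 Arm selection

GPTS plays a maximiser of
$$f_t(x)=\mu_t(x)+\sqrt{\beta_t}\,\sigma_t(x),$$
with any tie-breaking rule. Throughout,
$$L=\log N,\qquad b=\sqrt{2L/V},\qquad m=bV=\sqrt{2VL}.$$

**The standard schedule.** This is $\beta_t=2\log(Nt^2\pi^2/(6\delta_0))$, for a fixed $\delta_0\in(0,1)$, with $\beta_0=\beta_1$.

**The cooling schedule.** Given a stage length $n$, we set $K=\lceil\sqrt b\,\rceil$ and
$$\boxed{\ \sqrt{\beta_t}=\frac{2b}K\max\{K-\lfloor t/n\rfloor,\,1\}\ }\tag{3}$$
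Thus $\beta_t$ falls from order $\log N$ to order $\sqrt{\log N}$ and then stays constant. The horizon is not needed. Lowering the exploration weight is a familiar heuristic, and our contribution is its analysis.

### 2.3 Theoretical background

**Notations.** Constants may depend on $B$, $\sigma_{\rm noise}$, $V_{\min}$ and any parameter said to be fixed. Given $\delta\in(0,1)$, let $\ell=\log(D/\delta)$, and assume $\ell\le D^{1/3}$. Set
$$\nu=1+\sigma_{\rm noise}^2,\quad \Delta=e^{-2\ell},\quad \epsilon=\Delta/L,\quad z=C_0\sqrt\ell,\quad \eta=4z,\quad \Gamma=\sqrt{L\ell}\,\log D,$$
where $C_0\ge6$ is a constant chosen in Lemma 2. An event is *likely* if its probability is $1-O(e^{-\ell})$. For large $D$, this exceeds $1-\delta$.

**Known results.** We use Slepian's inequality, Doob's inequality and Gaussian concentration. We also use the following case of the results of Addario-Berry and Reed (2009). Let $\mathcal M_k$ be the maximum at depth $k$ of the $B$-ary branching random walk with independent standard normal steps. Then, for constants $C,c>0$ and all $r>0$,
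$$\mathbb E\mathcal M_k=\sqrt{2\log B}\,k+O(\log k),\qquad \mathbb P(|\mathcal M_k-\mathbb E\mathcal M_k|>r)\le Ce^{-cr}.\tag{4}$$
Finally, Chernoff's bound with parameter $\rho b$ gives, for $\rho,A\in[0,1]$ and $r\ge0$,
$$\mathbb P\big(\mathcal N(0,VA)\ge\rho mA-r\big)\le N^{-\rho^2A}e^{br}.\tag{5}$$

## 3 The posterior on a tree

In this section the policy is arbitrary. Given $\mathcal F_t$, the increments are jointly Gaussian, with the posterior they would have if the arms played had been fixed in advance.

### 3.1 Posterior covariances

Let $\psi_t(u,v)=\mathrm{Cov}_t(S_u,S_v)/\mathrm{Var}_tS_v$. Part (c) below follows the growth of node precisions, an idea also used by Hong et al. (2022).

**Lemma 1.**

(a) $0\le\psi_t(u,v)\le1$ for all nodes $u,v$.

(b) $\mathrm{Cov}_t(f(x),Z_u)\le a_{|u|}$ for $u\preceq x$, and $\mathrm{Cov}_t(f(x),G_x)\le\min\{\sigma_t^2(x),V\}$.

(c) Round $t$ increases $1/\mathrm{Var}_tS_v$ by at least $\psi_t(x_{t+1},v)^2/\nu$.

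(d) For each node $v$, at most $e^{13\ell}$ rounds have both $v\preceq x_{t+1}$ and $\sigma_t^2(x_{t+1})\ge V_{|v|}+\epsilon^2$.

**Proof.** (a) The posterior precision matrix of $(S_u)_u$ is a weighted Laplacian of the tree plus a non-negative diagonal matrix. So, at every $u\ne v$, the function $\psi_t(\cdot,v)$ is a combination of its values at the neighbours of $u$, with positive weights of sum at most 1. It equals 1 at $v$. It is therefore the probability that a killed random walk reaches $v$.

(b) The covariance matrices satisfy $\Sigma_0-\Sigma_t=\Sigma_t(\Sigma_t^{-1}-\Sigma_0^{-1})\Sigma_0$. Together with (a), this gives
$$a_{|u|}-\mathrm{Cov}_t(f(x),Z_u)=\sigma_{\rm noise}^{-2}\sum_{i\le t}\mathrm{Cov}_t(f(x),f(x_i))\,\mathrm{Cov}(f(x_i),Z_u)\ge0 .$$
Summing over $\emptyset\ne u\preceq x$ gives $\mathrm{Cov}_t(f(x),G_x)\le V$. Also, $\mathrm{Cov}_t(f(x),G_x)=\sigma_t^2(x)-\mathrm{Cov}_t(f(x),S_\emptyset)\le\sigma_t^2(x)$ by (a).

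(c) Given $\mathcal F_t$, the next observation is $\psi_t(x_{t+1},v)S_v$ plus an independent Gaussian of variance at most $\nu$.

(d) In such a round, $\mathrm{Var}_t(f(x_{t+1})\mid S_v)\le V_{|v|}$, so $\psi_t(x_{t+1},v)^2\,\mathrm{Var}_tS_v\ge\epsilon^2$. Both factors are at most 1. The precision of $S_v$ is thus at most $\epsilon^{-2}$ before the round, and it grows by at least $\epsilon^2/\nu$. This can happen at most $1+\nu\epsilon^{-4}\le e^{13\ell}$ times. ∎

### 3.2 The posterior mean of the best arm

We show that, up to a small error, the posterior mean of $x^*$ is at least $m-b\sigma_t^2(x^*)$ at all times. The tool is exponential tilting, as in the spine method for branching random walks (Lyons, 1997).

**Tilting.** For a linear combination $H$ of the increments, let $Q_H$ have density $e^{H-\mathrm{Var}(H)/2}$ with respect to $\mathbb P$. Under $Q_H$, each $Z_u$ is shifted by $\mathrm{Cov}(Z_u,H)$. Given $\mathcal F_t$, the value $f(x)$ is then Gaussian with variance $\sigma_t^2(x)$ and mean
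$$M_t=\mu_t(x)+\mathrm{Cov}_t(f(x),H).$$
This is a $Q_H$-martingale, and Doob's inequality applied to its exponentials gives
$$Q_H\big(\exists t:\ |M_t-M_0|>r\big)\le2e^{-r^2/2}.\tag{6}$$
Apply the same argument from the first time $t_0$ at which $\sigma_t(x)\le\bar\sigma$, and add the Gaussian tail bound for $f(x)-M_{t_0}$. This gives
$$Q_H\big(\exists t:\ \sigma_t(x)\le\bar\sigma,\ |f(x)-M_t|>2r\bar\sigma\big)\le4e^{-r^2/2}.\tag{7}$$

**High arms.** By (1) and Slepian's inequality, $\max_xG_x$ stochastically dominates $\sqrt{V/D}\,\mathcal M_D$. Call $x$ *high* if $G_x\ge m-C_1\ell/b$. By (4), we can choose $C_1$ so that $x^*$ is likely to be high. For the linear kernel, we take $C_1$ large enough that the same holds for the best arm below each child of the root.

**Lemma 2.** The event $\mathcal E$ on which the following four statements hold is likely.

(E1) The arm $x^*$ is high. Every high arm $x$ has $|f(x)-m|\le\eta$, and $|G_v-mA_{|v|}|\le\eta$ for all $v\preceq x$.

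(E2) For every high arm $x$ and every $t$,
$$\mu_t(x)\ge f(x)-b\min\{\sigma_t^2(x),V\}-\eta\,\sigma_t(x)-\Delta/4 .$$

(E3) $\Delta\le f^*-f(x)\le4\sqrt L$ for all $x\ne x^*$.

(E4) $|\mu_t(x)-f(x)|\le\Delta/4$ whenever $\sigma_t(x)\le\epsilon$.

**Proof.** When $x$ is high, $d\mathbb P/dQ_{bG_x}=e^{-bG_x+L}\le e^{C_1\ell}/N$. Hence, for any events $F_x$,
$$\mathbb P(\text{$F_x$ holds for some high $x$})\le e^{C_1\ell}\max_xQ_{bG_x}(F_x).\tag{8}$$
Under $Q_{bG_x}$, each $G_v$ with $v\preceq x$ has mean $mA_{|v|}$ and variance at most 1. Apply (7) with $r=z$ and $\bar\sigma=2^j\epsilon$, for $0\le j\le\lceil\log_2(1/\epsilon)\rceil$. Outside an event of $Q_{bG_x}$-probability $O(De^{-z^2/2})$, all these $G_v$ are within $z$ of their means, and
$$|f(x)-M_t|\le\eta\max\{\sigma_t(x),\epsilon\}\quad\text{for all }t.$$
For large $C_0$, (8) shows that these bounds are likely to hold for all high arms. It is also likely that $|Z_\emptyset|\le z$, which gives (E1). Lemma 1(b) and $\eta\epsilon\le\Delta/4$ give (E2).

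For (E4), use (7) with $H=0$, $r=2\sqrt L$ and $\bar\sigma=\epsilon$, and take a union bound over the arms.

Another union bound shows that it is likely that all arms have $|f(x)|\le2\sqrt L$ and $Z_x\le2\sqrt{La_D}$. This gives the upper bound in (E3). For the lower bound, condition on all increments except the leaf increment $Z_x$. Then $x$ is the best arm exactly when $Z_x$ exceeds a threshold. The standard normal hazard rate is at most $1+2\sqrt L$ on $(-\infty,2\sqrt L]$, so
$$\mathbb P\big(x\text{ is best by less than }\Delta,\ Z_x\le2\sqrt{La_D}\big)\le\frac{(1+2\sqrt L)\Delta}{\sqrt{a_D}}\,\mathbb P(x=x^*).$$
The sum over $x$ is $O(D\Delta)=O(e^{-\ell})$. ∎

We record a consequence of (E4). On $\mathcal E$,
$$\sqrt{\beta_t}\le L/4\ \text{ and }\ \sigma_t(x)\le\epsilon\quad\Longrightarrow\quad f_t(x)\le f(x)+\Delta/2.\tag{9}$$

### 3.3 Counting promising plays

The next lemma takes the place of the information gain. It bounds how often any policy can play an arm whose posterior mean and variance are both large.

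Let $\phi$ be a deterministic non-increasing function. Round $t$ is a *$\phi$-round* if
$$\sigma_t(x_{t+1})\ge\epsilon\quad\text{and}\quad\mu_t(x_{t+1})\ge\phi(\sigma_t(x_{t+1})).$$
Put $\xi=z\big(2+\sqrt{2\nu}\,(1+\log D)\big)$, so that $b\xi=O(\Gamma)$. Define
$$\Psi(\phi)=1+\sum_{h=1}^{D-1}B^h\,\mathbb P\big(\mathcal N(0,VA_h)\ge\phi(\sqrt{V_h}+\epsilon)-\xi\big).$$

**Lemma 3.** Let $n\ge e^{14\ell}\Psi(\phi)$ be an integer. Call a round *early* if fewer than $Dn$ distinct arms were played before it. It is likely that there are fewer than $n$ early $\phi$-rounds.

**Proof.** *Charging rounds to nodes.* Whether round $t$ is an early $\phi$-round is determined by $\mathcal F_t$. Given $\mathcal F_t$, the event $f(x_{t+1})\ge\mu_t(x_{t+1})$ has probability $1/2$. Call the early $\phi$-rounds in which it occurs *successful*. By Markov's inequality, it suffices to show that the expected number of successful rounds is $O(ne^{-\ell})$.

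Charge a successful round $t$, with arm $x=x_{t+1}$, to the shallowest $v\preceq x$ such that $V_{|v|}\le\sigma_t^2(x)-\epsilon^2$. Such a node exists because $V_D=0$. By Lemma 1(d), each node is charged at most $e^{13\ell}$ times.

*Lucky rounds.* A node is *discovered* in the first round whose arm passes through it. A round is *lucky* if, for some run of consecutive nodes that it discovers, the sum of the increments exceeds $z$ times its prior standard deviation. Undiscovered increments have their prior law. So a round that plays a new arm is lucky with conditional probability at most $(D+1)^2e^{-z^2/2}$, and other rounds are never lucky.

*The gain below the charged node.* Suppose that $v$ has a parent $v^-$, and that no early lucky round passes through $v$. We claim that
$$f(x)-S_{v^-}\le\xi-z.\tag{10}$$
Let $k_1>\dots>k_r$ be the depths in $[|v|,D-1]$ at which some earlier arm has its last node in common with $x$. Put $k_0=D$, $k_{r+1}=|v|$ and $q_j=V_{|v|}-V_{k_j}$.

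For $1\le j\le r$, choose one earlier observation that leaves $x$ at each of the depths $k_1,\dots,k_j$, and predict $f(x)$ by their average. Treating the arms as fixed, the prediction error has two independent parts:

- a combination, with coefficients in $[0,1]$, of the increments of $x$ below depth $k_j$;
- an average of $j$ independent centred variables, each of variance at most $\nu$.

The posterior variance is at most the mean squared error of this predictor, so
$$V_{|v|}\le\sigma_t^2(x)\le V_{k_j}+\nu/j.$$
Together with $q_0\le1$, this gives $q_j\le2\nu/(j+1)$ for $0\le j\le r$.

The nodes of $x$ with depths in $(k_{j+1},k_j]$ lie on exactly the same played arms. They were therefore discovered together, in an early round that passes through $v$. That round is not lucky, and neither is the round that discovered $v$. Hence
$$f(x)-S_{v^-}\le z+z\sum_{j=0}^r\sqrt{q_j-q_{j+1}}.$$
By Cauchy–Schwarz and summation by parts,
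$$\sum_{j=0}^r\sqrt{q_j-q_{j+1}}\le\Big(\sum_{j=0}^r\frac1{j+1}\Big)^{1/2}\Big(\sum_{j=0}^rq_j\Big)^{1/2}\le\sqrt{2\nu}\,(1+\log D).$$
This proves (10).

*Counting the charged nodes.* Let $h=|v^-|$. By the choice of $v$, we have $\sigma_t(x)\le\sqrt{V_h}+\epsilon$. The round is successful, so $f(x)\ge\phi(\sqrt{V_h}+\epsilon)$. By (10), every charged node $v$ falls into one of four cases:

1. $|v|\le1$;
2. $v$ lies on the arm of an early lucky round;
3. $Z_\emptyset>z$, and $v$ lies on one of the first $Dn$ distinct arms;
4. $|v|\ge2$ and $G_{v^-}\ge\phi(\sqrt{V_h}+\epsilon)-\xi$.

The expected number of such nodes is $O(\Psi(\phi)+D^4ne^{-z^2/2})=O(ne^{-14\ell})$. Multiplying by $e^{13\ell}$ completes the proof. ∎

### 3.4 Promising arms that remain unexplored

For the lower bounds we need a converse: until many arms have been played, some arm has both a large mean and a large variance. Here $\delta=1/2$.

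**Lemma 4.** Fix $\alpha\in(0,1)$. Let $0\le k\le h\le D$ with $A_k=k/D$, let $\rho\in[0,1]$, and let
$$1\le n\le N^{(h-k)/D-\rho^2(A_h-A_k)-3\alpha}.$$
With probability $1-o(1)$, there is an arm $x$, sharing its depth-$k$ node with $x^*$, such that
$$\sigma_t^2(x)\ge V_h,\qquad \mu_t(x)\ge\rho b\,(V-\sigma_t^2(x))_+-\alpha m\tag{11}$$
at every time $t$ by which at most $n$ distinct arms have been played.

**Proof.** Fix a node $u$ of depth $k$. For $v\succeq u$, define
$$w_v=B^{-(|v|-k)}N^{-\rho^2(A_{|v|}-A_k)}e^{\rho b(S_v-S_u)},\qquad H_v=bG_u+\rho b(S_v-S_u).$$
Let $W$ be the sum of $w_v$ over the descendants of $u$ at depth $h$. We work under $Q=Q_{bG_u}$. Then $\mathbb E_QW=1$, and for $|v|=h$ and any event $F$,
$$\mathbb E_Q[w_v1_F]=B^{-(h-k)}Q_{H_v}(F).\tag{12}$$

*The total weight is not small.* We use the spine moment bound (Hardy and Harris, 2009). Let $q=D^{-1/2}$. By (12) and symmetry, $\mathbb E_QW^{1+q}=\mathbb E_{Q_{H_v}}W^q$. Given the increments on the path to $v$, the mean of $W$ is at most $\sum_{u\preceq v'\preceq v}w_{v'}$. Jensen's inequality and the subadditivity of $y\mapsto y^q$ give
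$$\mathbb E_QW^{1+q}\le\sum_{j=k}^hB^{-q(j-k)}N^{q(1+q)\rho^2(A_j-A_k)}\le(D+1)N^{q^2},$$
where we used $A_j-A_k\le(j-k)/D$. By Hölder's inequality,
$$Q(W\ge1/2)\ge\big(4(D+1)N^{q^2}\big)^{-1/q}=N^{-o(1)}.$$
Now $\log W$ is a $\sqrt{2L}$-Lipschitz function of the standardised increments. Gaussian concentration first gives $\mathbb E_Q\log W\ge-o(L)$. Applied again, it gives
$$Q\big(W<N^{-\alpha^2V/4}\big)\le N^{-c}$$
for a constant $c>0$.

*Some regular node is unexplored.* For each $v\succeq u$ of depth $h$, fix an arm $x_v\succeq v$. Call $v$ *regular* if $S_v-S_u\le\rho m(A_h-A_k)+\alpha m$ and, for all $t$,
$$\mu_t(x_v)\ge\mathrm{Cov}(f(x_v),H_v)-\mathrm{Cov}_t(f(x_v),H_v)-\alpha m.$$
By (6) and a Gaussian tail bound, $Q_{H_v}(v\text{ is irregular})\le3N^{-\alpha^2V}$. By (12) and Markov's inequality, the irregular nodes have total weight at most $N^{-\alpha^2V/2}$, except with $Q$-probability $3N^{-\alpha^2V/2}$.

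A regular node has weight at most $N^{-\alpha}/n$. The regular nodes on the first $n$ distinct arms thus have total weight at most $N^{-\alpha}$. For large $D$ we have $N^{-\alpha}+N^{-\alpha^2V/2}<N^{-\alpha^2V/4}$. So, outside an event $F_u$ with $Q(F_u)\le N^{-c'}$ for a constant $c'>0$, some regular $v$ lies on none of these arms.

*Its arm satisfies (11).* Let $x=x_v$, and let $t$ be as in the statement. Under the posterior, the increments strictly below $v$ have their prior law and are independent of the others. Hence $\sigma_t^2(x)\ge V_h$.

For $v'\preceq x$, put $d_{v'}=a_{|v'|}-\mathrm{Cov}_t(f(x),Z_{v'})$. These numbers are non-negative by Lemma 1(b), and they vanish strictly below $v$. Therefore
$$\mathrm{Cov}(f(x),H_v)-\mathrm{Cov}_t(f(x),H_v)\ge\rho b\sum_{\emptyset\ne v'\preceq x}d_{v'}=\rho b\big(V-\mathrm{Cov}_t(f(x),G_x)\big).$$
Lemma 1(b) now gives (11).

*Returning to $\mathbb P$.* On $\mathcal E$, the depth-$k$ node $u$ of $x^*$ has $G_u\ge mA_k-\eta$. Since $A_k=k/D$ and $b\eta=o(L)$,
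$$\sum_{|u|=k}\mathbb P(F_u,\ G_u\ge mA_k-\eta)\le B^kN^{-A_k}e^{b\eta}N^{-c'}=o(1).\qquad∎$$

## 4 Regret bounds

### 4.1 The cooling schedule

By (E2), the index of $x^*$ is at least about $f^*-b\sigma^2+\sqrt\beta\,\sigma$, where $\sigma=\sigma_t(x^*)$. This parabola peaks at $\sigma=\sqrt\beta/(2b)$. While $x^*$ is near the peak, few arms can compete with it, so its variance must fall. Schedule (3) moves the peak slowly towards zero.

**Theorem 1.** Under (1), there is a constant $C$ such that the following holds for all large $D$ and all $\delta\in(0,1)$ with $\log(D/\delta)\le D^{1/3}$.

(a) Run GPTS with schedule (3) and any $n\ge N^{\theta_*}e^{C\Gamma}$. With probability at least $1-\delta$, it makes fewer than $Kn$ errors in its entire infinite run. For the smallest such $n$,
$$\boxed{\ \sup_{T\ge1}R_T\le N^{\theta_*}\exp\Big(O\big(\sqrt{\log N\,\log(D/\delta)}\;\log D\big)\Big)\ }$$

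(b) For any policy, with probability at least $1-\delta$, we have $R_T\ge(\delta/D)^2\,T$ for all $T\le N^{\theta_*}e^{-C\Gamma}$.

**Proof of (a).** Let $\phi(\sigma)=m-3\eta-b\sigma^2$. Then $\phi(\sqrt{V_h}+\epsilon)\ge mA_h-4\eta$, and (5) gives
$$e^{14\ell}\Psi(\phi)\le e^{14\ell}DN^{\theta_*}e^{b(4\eta+\xi)}\le n$$
for a suitable $C$. We work on the intersection of $\mathcal E$ and the event of Lemma 3. For large $D$,
$$1/2\le b/K^2\le1,\qquad \eta\le b/(2K),\qquad K<D.$$

Stage $j$ consists of the rounds in which $\sqrt{\beta_t}=2b\omega$ with $\omega=j/K$. The stages occur in the order $j=K,\dots,1$, and the last never ends. Since $\omega^2-2\omega\sigma\ge-\sigma^2$, in every stage
$$f_t(x)\ge m+b\omega^2-3\eta\quad\Longrightarrow\quad\mu_t(x)\ge\phi(\sigma_t(x)).\tag{13}$$

We claim that $\sigma_t(x^*)\le j/K$ at the start of stage $j$. This is clear for $j=K$. Suppose it holds for some $j\ge2$ and fails for $j-1$. Posterior variances do not increase, so $\omega-1/K\le\sigma_t(x^*)\le\omega$ throughout stage $j$. By (E2), in each round of that stage,
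$$f_t(x_{t+1})\ge f_t(x^*)\ge f^*+b\omega^2-\frac b{K^2}-\eta\omega-\frac\Delta4.\tag{14}$$
The right-hand side is at least
$$f^*+\frac b{K^2}\Big(j^2-1-\frac j2\Big)-\frac\Delta4>f^*+\frac\Delta2,$$
so $\sigma_t(x_{t+1})>\epsilon$ by (9). By (E1), the right-hand side of (14) is also at least $m+b\omega^2-3\eta$. By (13), all $n$ rounds of the stage are then early $\phi$-rounds. This contradicts Lemma 3 and proves the claim.

In the last stage we therefore have $\sigma_t(x^*)\le\omega=1/K$, and (E2) gives
$$f_t(x^*)\ge f^*+\sigma_t(x^*)(2b\omega-b\omega-\eta)-\Delta/4\ge f^*-\Delta/4.$$
By (9) and (E3), every error in this stage has $\sigma_t(x_{t+1})>\epsilon$. Since $f^*-\Delta/4\ge m+b\omega^2-3\eta$, it is a $\phi$-round. If there were $n$ such errors, the first $n$ would each be preceded by at most $Kn<Dn$ distinct arms, again contradicting Lemma 3.

There are thus fewer than $Kn$ errors in all. Each costs at most $4\sqrt L$. ∎

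**Proof of (b).** We follow the argument of Addario-Berry and Maillard (2020), that a newly reached subtree is unlikely to be exceptional. Let $h$ attain $\theta_*$. Call a node $v$ of depth $h$ *steep* if some arm $x\succeq v$ has $f(x)-S_v\ge m(1-A_h)-2\eta$. On $\mathcal E$, the depth-$h$ node of $x^*$ is steep.

When a policy first chooses an arm through $v$, the increments below $v$ have their prior law. By (5), $v$ is then steep with conditional probability at most
$$B^{D-h}N^{-(1-A_h)}e^{2b\eta}=N^{-\theta_*}e^{2b\eta}.$$
For large $C$, it is thus likely that the first $N^{\theta_*}e^{-C\Gamma}$ rounds are all errors. By (E3), each costs at least $\Delta=(\delta/D)^2$. ∎

### 4.2 The standard schedule

From now on $\delta=1/2$, so $\Gamma=o(L)$ and $\epsilon^{-2}=O(D^6)$.

**Theorem 2.** Assume (1), fix $\tau>0$ and let $T=\lceil N^\tau\rceil$. With probability tending to 1 as $D\to\infty$, GPTS with the standard schedule has
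$$\boxed{\ R_T=N^{\min\{\tau,\ \theta(\sqrt{1+2\tau})\}+o(1)}\ }$$

The two directions are proved for more general schedules.

**Proposition 5.** Fix $\lambda\ge1$, let $T\le\infty$, and suppose $\sqrt{\beta_t}\le\lambda\sqrt{2L}+1$ for $t<T$. With probability $1-o(1)$, the following implication holds: if
$$f_t(x^*)\ge f^*-\Delta/4\quad\text{for all }t<T,\tag{15}$$
then GPTS makes at most $N^{\theta(\lambda)}e^{O(\Gamma)}$ errors in $T$ rounds.

**Proof.** Let $\phi(\sigma)=m-2\eta-\lambda\sqrt{2L}\,\sigma$. When $\rho_h>0$, we have $\phi(\sqrt{V_h}+\epsilon)\ge\rho_hmA_h-3\eta$ and we apply (5). When $\rho_h=0$, we bound the corresponding probability in $\Psi(\phi)$ by 1. This gives
$$n:=\lceil e^{14\ell}\Psi(\phi)\rceil\le N^{\theta(\lambda)}e^{O(\Gamma)}.$$
On $\mathcal E$ and under (15), every error is a $\phi$-round, by (9), (E1) and (E3). Each of the first $n$ errors is preceded by at most $n$ distinct arms, so it is early. By Lemma 3, there are fewer than $n$ errors. ∎

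**Proposition 6.** Fix $\zeta\in(0,1/4)$ and $\lambda>1$. For the linear kernel, $\lambda=1$ is also allowed. There is a constant $c\in(0,1)$ such that, if $\beta_t\ge2(\lambda-c)^2L$ for $T/2\le t<T$, then with probability $1-o(1)$ the number of errors in $T$ rounds is at least
$$\min\{T/2,\ N^{\theta(\lambda)-\zeta}\}-O(D^6).$$

**Proof.** Let $h$ attain $\theta(\lambda)$, and put $\omega=\sqrt{1-A_h}$. Since $1/4<\theta(\lambda)\le1-(1-\lambda\omega)_+^2$, we have $\omega\ge1/(8\lambda)$. We also have $h/D>1/4$. Set
$$\rho=(1-\zeta/8)\rho_h+\zeta/8,\qquad g(p)=\rho p+\lambda\sqrt{1-p}.$$
Then $\rho^2\le\rho_h^2+\zeta/4$, the function $g$ is concave, and
$$g(0)=\lambda,\qquad g(A_h)\ge1+\zeta\omega(\lambda-\omega)/8.$$
For the linear kernel $\omega^2<3/4$. So $g(A_h)-1$ is bounded below by a positive constant in both cases of the statement.

Take $k=0$ if $\lambda>1$, and $k=\lfloor\zeta D/4\rfloor$ if $\lambda=1$. For any fixed $\alpha\le\zeta/6$, Lemma 4 applies with $n=\lfloor N^{\theta(\lambda)-\zeta}\rfloor$. We work on its event and on $\mathcal E$, and let $x$ be the arm it provides. If more than $n$ distinct arms are played in $T$ rounds, there are at least $n$ errors and we are done. Assume otherwise.

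Consider a round $t\in[T/2,T)$ with $\sigma_t(x^*)\le\epsilon$, and let $p=(1-\sigma_t^2(x)/V)_+\in[0,A_h]$. We claim that $g(p)\ge1+c_1$, for a constant $c_1\in(0,1)$ that does not depend on $\alpha$.

For $\lambda>1$ this follows from concavity. For $\lambda=1$, note that $x^*$ has already been played, because $\epsilon^2<a_D$. Its prior covariance with $x$ is at least $(k+1)/(D+1)\ge\zeta/5$. Hence $\sigma_t^2(x)\le1-\zeta^2/(25\nu)$, and $p\ge\zeta^2/(30\nu)$ for large $D$. Concavity again gives the claim.

Choose $c=\alpha=\min\{c_1/4,\zeta/6\}$. If $\sqrt{\beta_t}=(\lambda-c)\sqrt{2L}$, then (11), (9) and (E1) give
$$f_t(x)\ge m(g(p)-c-\alpha)\ge m(1+c_1/2)>m+\eta+1\ge f_t(x^*).$$
A larger $\beta_t$ only widens this gap, because $\sigma_t(x)\ge\omega\sqrt V>\epsilon$. So $x^*$ is not played in round $t$.

In rounds $[T/2,T)$, the arm $x^*$ is therefore played only while $\sigma_t(x^*)>\epsilon$. This allows at most $1+\sigma_{\rm noise}^2/\epsilon^2=O(D^6)$ plays. ∎

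**Proof of Theorem 2.** For large $D$, the standard schedule satisfies the hypotheses of both propositions with $\lambda=\sqrt{1+2\tau}$. A union bound over arms and rounds shows that (15) fails with probability at most $\sum_tNe^{-\beta_t/2}/\sqrt{\beta_t}=o(1)$. Since $\zeta$ is arbitrary, the number of errors is $N^{\min\{\tau,\theta(\lambda)\}+o(1)}$. By (E3), each error costs $N^{o(1)}$. ∎

### 4.3 Non-decreasing schedules

It is common to multiply the standard schedule by a small constant. For the linear kernel, no tuning of this kind can replace cooling.

**Theorem 3.** Consider the linear kernel.

(a) There is $c_0>0$ such that the following holds for all fixed $\tau,\zeta>0$ and all large $D$. With $T=\lceil N^\tau\rceil$, every deterministic non-decreasing schedule satisfies
$$\boxed{\ \mathbb P\big(R_T\ge N^{\min\{\tau,\theta(1)\}-\zeta}\big)\ge c_0\ }$$

(b) For fixed $\lambda>1$, the constant schedule $\beta_t=2\lambda^2L$ has $\sup_TR_T\le N^{\theta(1)+2(\lambda-1)+o(1)}$ with probability $1-o(1)$.

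Proposition 6 handles large values of $\beta_t$. With small values, the algorithm commits to one child of the root too soon.

**Proposition 7.** For the linear kernel there is $c_0>0$ with the following property. If $c\in(0,1)$ is fixed and $\beta_0\le\dots\le\beta_T\le2(1-c)^2L$, then $\mathbb P(\sigma_T^2(x^*)\ge1/2)\ge c_0$ for all large $D$, uniformly in $T$ and in the schedule.

**Proof.** A *branch* is the set of arms below one child of the root. Let $r_t=\mathbb E[Z_\emptyset\mid\mathcal F_t]$ and
$$U_t(x)=f_t(x)-\sqrt{\beta_t}=\mu_t(x)-\sqrt{\beta_t}\,(1-\sigma_t(x)).$$
Then $U_0\equiv0$, and $\sqrt{\beta_t}(1-\sigma_t(x))$ is non-decreasing in $t$.

*At most one branch has a large index.* Let $0=t_0<\dots<t_J<T$ be the starting rounds of the maximal runs of plays in a single branch, and let $t_{J+1}=T$. Given $Z_\emptyset$, the branches are independent under the posterior. So $\mathbb E[f(x)\mid\mathcal F_t,Z_\emptyset]$ is an affine function of $Z_\emptyset$, with slope $\psi_t(x,\emptyset)$, which changes only when the branch of $x$ is played. For $x$ outside the branch of run $j$, it follows that
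$$U_{t_{j+1}}(x)\le U_{t_j}(x)+\psi_{t_{j+1}}(x,\emptyset)\,|r_{t_{j+1}}-r_{t_j}|.$$
For $j<J$, apply this to the first arm of run $j+1$, which maximises $U_{t_{j+1}}$. For $j=J$, apply it to any arm $x$ outside the last branch played. Summing and using Cauchy–Schwarz, every such arm has
$$U_T(x)\le Y:=\Big(1+\sum_{t<T}\psi_t(x_{t+1},\emptyset)^2\Big)^{1/2}\Big(\sum_{j\le J}(r_{t_{j+1}}-r_{t_j})^2\Big)^{1/2}.$$

Revealing $S_v$ exactly at all children of the root would raise the precision of $Z_\emptyset$ by $B(D+1)$, and observations at the leaves cannot raise it by more. By Lemma 1(c), the first sum is therefore at most $\nu B(D+1)$. The $t_j$ are stopping times for the martingale $r_t$, so the second sum has mean at most $a_0=1/(D+1)$. Hence $\mathbb EY^2\le1+\nu B$.

*A nearly optimal arm stays uncertain.* Let $x$ be the best arm of a branch other than the last one played. It is high with probability $1-o(1)$. If $\sigma=\sigma_T(x)$ has $\sigma^2<1/2$, then on $\mathcal E$,
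$$U_T(x)\ge m-b\sigma^2-3\eta-(1-c)\sqrt{2L}\,(1-\sigma)\ge\tfrac c2\sqrt{2L}-4\eta.$$
Here we used $m=b-b/(D+1)$, $b\ge\sqrt{2L}$ and $1-\sigma\le1-\sigma^2$. By the bound on $Y$, this has probability $o(1)$.

By (4), there is a constant $C_2$ such that all branch maxima are within $C_2/b$ of $f^*$ with probability at least $3/4$. For an arm $x$, let $F_x$ be the event that $x$ is best in its branch and
$$\sigma_T^2(x)\ge1/2,\qquad f(x)\ge f^*-C_2/b,\qquad f(x)-\mu_T(x)\le2b.$$
The last condition holds for high arms by (E2). So $\mathbb P(\bigcup_xF_x)\ge1/2$ for large $D$.

*It may be the best arm.* Condition on $\mathcal F_T$, and fix $x$ with $\sigma_T^2(x)\ge1/2$. Write $f(x')=\psi_T(x',x)f(x)+e(x')$, where the vector $e$ is independent of $f(x)$. All the coefficients are at most 1, by Lemma 1(a). If $x'$ is in another branch, then
$$\mathrm{Cov}_T(f(x'),f(x))=\psi_T(x',\emptyset)\,\psi_T(x,\emptyset)\,\mathrm{Var}_TZ_\emptyset\le1/(D+1),$$
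so its coefficient is at most $1/2$.

Raising $f(x)$ by $2C_2/b$, with $e$ held fixed, therefore maps $F_x$ into $\{x^*=x\}$, up to a null set. Since $f(x)-\mu_T(x)\le2b$ on $F_x$, this translation multiplies the Gaussian density by at least $e^{-8C_2-1}$. Hence
$$\mathbb P(x^*=x\mid\mathcal F_T)\ge e^{-8C_2-1}\,\mathbb P(F_x\mid\mathcal F_T).$$
Sum over these arms $x$ and take expectations. The result follows with $c_0=e^{-8C_2-1}/2$. ∎

**Proof of Theorem 3.** (a) We may assume $\zeta<1/4$. Take $c$ from Proposition 6, applied with $\lambda=1$ and $\zeta/2$, and put $T'=\lfloor T/2\rfloor$. If $\beta_{T'}\ge2(1-c)^2L$, that proposition gives the required number of errors. Otherwise Proposition 7 applies at time $T'$. When $\sigma_{T'}^2(x^*)\ge1/2$, the arm $x^*$ has been played at most $2\sigma_{\rm noise}^2$ times, so there are $T'-O(1)$ errors. In both cases (E3) gives the claim, after halving $c_0$.

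(b) We have $b\min\{\sigma^2,V\}\le\sqrt{2L}\,\sigma$ and $\eta=o(\sqrt L)$, so (E2) implies (15) for all $t$. Apply Proposition 5 with $T=\infty$, then (E3) and the Lipschitz bound on $\theta$. ∎

### 4.4 Values of the exponents

**Linear kernel.** Here $\theta_*=0$. As $D\to\infty$,
$$\theta(\lambda)\to\max_{0\le\omega<1}\Big\{1-\omega^2-\frac{(1-\lambda\omega)_+^2}{1-\omega^2}\Big\}.$$
For $\lambda=1$, the maximiser solves $\omega(1+\omega)^2=1$ and the value is $0.418\ldots$ The horizon $T=N$ corresponds to $\lambda=\sqrt3$, which gives $0.736\ldots$ The equation $\tau=\theta(\sqrt{1+2\tau})$ has its solution at $\tau\approx0.68$. The standard schedule thus has regret $T^{1-o(1)}$ until $T\approx N^{0.68}$, and polynomially sublinear regret afterwards.

**Influence of $s$.** For the Gaussian kernel with $D/s^2\to y\in(0,\infty)$,
$$\theta_*\to\frac1y\log\frac{e^y-1}y-\frac1y+\frac1{e^y-1}.$$
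This is about $0.123$ when $s^2=D$, and it tends to 0 with $y$. When $s^2=o(D)$ we have $\theta_*\to1$. By Theorem 1(b), every policy then has regret $T^{1-o(1)}$ at $T=N^\tau$, for each fixed $\tau<1$. The width therefore changes the power of $N$ in the regret, and it does so at the scale $s\asymp\sqrt D$.

## 5 Discussion

### 5.1 Optimism and beam search

For the linear kernel, a subtree with remaining variance $\sigma^2$ can add about $\sqrt{2L}\,\sigma^2$ to the value of its root. The standard index credits it with at least $\sqrt{2L}\,\sigma$. This excess accounts for the gap between $\theta(\lambda)$ and $\theta_*$. A single value of $\beta$ gives the right trade-off between mean and variance at only one depth. The cooling schedule visits these depths in order, much as a beam search does. It needs no change to the implementation of Dorard and Shawe-Taylor (2010) other than the value of $\beta_t$.

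### 5.2 Limitations

Our results are asymptotic in $D$, with the branching factor and the noise level fixed, and they assume that the prior is correct. They hold with high probability rather than in expectation: on the failure event, the cooling schedule may settle on a wrong arm. We do not claim that the factor $e^{O(\Gamma)}$ is optimal. Condition (1) excludes Gaussian kernels with $s^2\gg D$. It also excludes the kernel used for planning in discounted MDPs, whose variance is concentrated near the root.

### 5.3 Conclusion and future work

We have replaced the $\tilde O(\sqrt{NT})$ bound for GPTS by its exact regret exponent, and shown that a decreasing schedule makes the exponent optimal among all policies. For the linear kernel, this gives regret subpolynomial in $N$ at every horizon, which no non-decreasing schedule achieves. It remains open whether cooling is optimal for kernels outside (1), and whether the stage length can be chosen from the data.
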